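# The Least Delay that Stabilizes Scheduling Games with Machine-Dependent Priority Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduling game on related machines may have no pure Nash equilibrium when every machine has its own priority list. We ask whether the machines can guarantee one by holding back finished jobs, and how long they must hold them. We consider delay rules that are common to all machines, respect the order of each list, see only the sizes of a job and of the jobs ahead of it, and are rescaled by the machine's speed. The stretch of a rule is the worst-case factor by which it increases a completion time. We prove that a rule of finite stretch guarantees a pure Nash equilibrium if and only if it is substitutable, in the sense of matching theory. We then show that the least stretch of such a rule is exactly

$$\alpha^*=\tfrac12\Big(1+2\sqrt6+\sqrt{13+4\sqrt6}\Big)\approx 5.337 .$$

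Our optimal rule also works on unrelated machines, and under it an equilibrium can be computed in polynomial time. No finite stretch suffices if the rule only inserts idle time or only rounds completion times, or if best-response dynamics must always converge.

## 1 Introduction

In a job-scheduling game, each job belongs to a selfish user who picks a machine, and each machine orders its jobs by a local policy. Work on coordination mechanisms [7] usually lets the designer choose these policies. Machines may, however, have priorities of their own that the designer cannot change.

Ravindran Vijayalakshmi, Schröder and Tamir [22] studied this situation by giving every machine an arbitrary priority list. They showed that a pure Nash equilibrium (NE) can fail to exist on three related machines, and that deciding existence is NP-complete. Existence is guaranteed for unit jobs, for two machines, for identical speeds, and for a global list. Each of these conditions restricts the instance.

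In this paper we leave the instance unrestricted and give the machines one additional ability: they may return a job later than they finish it. The lists still determine the order in which jobs are processed and returned. *Can delays alone make every game stable, and if so, how much delay is needed?*

### 1.1 The Model

As in [22], a game has a set $N$ of $n$ jobs and a set $M$ of $m$ machines. Job $i$ has size $p_i>0$. Machine $j$ has speed $s_j>0$ and a priority list $\pi_j$, which is a linear order on $N$. In a profile $\sigma\in M^N$, every machine processes the jobs that chose it in the order of its list.

A *queue* is a finite sequence $S$ of positive numbers. We write $p(S)$ for its sum, $Sq$ for $S$ followed by $q$, and $q^r$ for $r$ copies of $q$.

**Definition 1.1.** A *delay rule* is a real-valued function $D$ on queues such that $D(\emptyset)=0$ and, for all $S$ and $q$,

- **(D1)** $D(S)\ge p(S)$, so no job departs before it is finished;
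- **(D2)** $D(Sq)\ge D(S)$, so no job departs before a job ahead of it.

The *stretch* of $D$ is $\sup_{S\ne\emptyset}D(S)/p(S)$.

Let $S$ be the queue of sizes of the jobs ahead of job $i$ on machine $\sigma_i$. Under $D$, the cost of $i$ is its departure time

$$C_i(\sigma)=D(Sp_i)/s_{\sigma_i}.$$

Thus the rule is stated in units of work, and the speed converts work into time. The choice $D(S)=p(S)$ gives the game of [22]. A profile is an NE if no job can strictly reduce its cost by changing machines.

**Definition 1.2.** A delay rule is *stabilizing* if every game has an NE under it.

Our positive results also cover *unrelated machines*, where job $i$ has size $p_{ij}>0$ on machine $j$. Our negative results use only related machines.

### 1.2 Our Contribution

We first characterize the stabilizing rules of finite stretch. Call a rule *substitutable* if an additional job never helps a later job, even when the jobs between them leave the machine whenever they miss a deadline. We show that substitutability is sufficient (Theorem 2.1) and, for finite stretch, necessary (Theorem 2.2).

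We then optimize over all substitutable rules. Our main result, Theorems 3.1 and 4.1 together, is that **the minimum stretch of a stabilizing delay rule is $\alpha^*$**, the larger root of $\alpha+3/\alpha=1+2\sqrt6$. The optimal rule returns jobs in batches of two alternating kinds. The lower bound assumes only Definition 1.1: the rule need not be computable, continuous, or monotone in the job sizes.

We also show that several simpler approaches cannot work. Table 1 summarizes the results.

| Requirement on the delay rule | Least stretch | Theorem |
|---|---|---|
| Stabilizing | $\alpha^*\approx5.337$ | 3.1, 4.1 |
| Stabilizing, and a function of $p(S)$ only | $\infty$ | 4.6 |
| Stabilizing, with batches of boundedly many jobs (e.g., idle time only) | $\infty$ | 4.6 |
| Best-response dynamics always converge | $\infty$ | 2.5 |

*Table 1: The delay needed for stability.*

By (D1), in an NE under a rule of stretch $\alpha$, no job can improve its undelayed completion time by a factor larger than $\alpha$. Approximate equilibria, whose existence is asked about in [22], are therefore a by-product. We do not optimize their factor, and our lower bound does not apply to them.

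### 1.3 Related Work

Christodoulou et al. [7] introduced coordination mechanisms and already allowed them to use delays. Immorlica et al. [17] analyzed the standard ordering policies, and Azar et al. [3] gave an ordering policy on unrelated machines that may have no NE. Caragiannis [5] and Cole et al. [8] used delays and preemption to obtain potential games with efficient equilibria. In these works the designer chooses the policy, whereas our lists are given. Lavie and Tamir [20] and Borenstein and Tamir [4] extended the model of [22] to rank-based utilities and to time-dependent processing times. To our knowledge, stabilizing arbitrary lists by delays has not been studied.

Our existence proof uses tools from matching theory, which Ackermann et al. [1] connected to congestion games with priorities. Substitutability goes back to Kelso and Crawford [19], and Theorem 2.1 adapts the fixed-point method of Adachi [2], Fleiner [11], and Hatfield and Milgrom [16]. Theorem 2.2 is in the spirit of the converse results discussed in [15, 16]. Those constructions choose the other agents' preferences freely. Here all preferences must arise from sizes, speeds, lists and the one given rule.

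The closest precursor of our optimal rule is the work of Dean et al. [10], who obtain stable assignments of jobs with sizes by letting one job overflow a machine's fixed capacity. See also [9, 18, 21] for stability with relaxed capacities. We use their overflow idea at each of a geometric sequence of checkpoints. Geometric batching is itself a standard scheduling technique [13].

Characterizations of the rules that guarantee an NE are known for cost sharing [6, 12] and for weighted congestion games [14]. In the cost-sharing setting, Gopalakrishnan et al. [12] showed that guaranteeing an NE forces a potential game. In our setting an NE can be guaranteed with finite stretch, but a potential function cannot.

## 2 Equilibrium Existence and Computation

We start with the effect that causes instability.

**Example 2.1.** A machine of speed $1$ uses no delays and has the list $(a,b,c)$, with $p_a=p_c=1$ and $p_b=3$. Job $b$ can finish at time $3.5$ elsewhere. If $a$ is absent, then $b$ stays and $c$ finishes at time $4$. If $a$ is present, then $b$ leaves and $c$ finishes at time $2$. So the arrival of $a$ helps $c$.

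A *bid* is a pair $(q,t)$ of a size $q>0$ and a deadline $t\in[0,\infty]$. A queue $S$ *admits* the bid, and becomes $Sq$, if $D(Sq)\le t$. Otherwise the queue is unchanged. For a finite sequence $\omega$ of bids, $S\cdot\omega$ is the queue obtained by offering the bids to $S$ one after another.

**Definition 2.1.** Write $S\preceq S'$ if $D((S\cdot\omega)q)\le D((S'\cdot\omega)q)$ for every bid sequence $\omega$ and every size $q$. The rule $D$ is *substitutable* if $S\preceq Sq$ for all $S$ and $q$.

The relation $\preceq$ is reflexive and transitive. Number the machines, and call an NE *canonical* if every job uses its lowest-numbered best response.

**Theorem 2.1.** *Under a substitutable delay rule, every game has an NE, even on unrelated machines. Moreover, some canonical NE minimizes the cost of every job among all canonical NE.*

**Proof.** For a job $i$, let $Y_i$ consist of the pairs $(D(Sp_{ij})/s_j,\,j)$, where $j\in M$ and $S$ is the queue formed by any subset of the jobs preceding $i$ in $\pi_j$. Order $Y_i$ lexicographically and add a least element $\bot$. Consider the following algorithm.

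> **Algorithm 1: Computing an NE under a substitutable rule**
>
> 1. Set $y_i=\bot$ for every job $i$.
> 2. Every machine $j$ starts with an empty queue and scans $\pi_j$. On reaching job $i$ with queue $S$, it quotes $Q_{ij}(y)=D(Sp_{ij})/s_j$. It admits $i$ if $(Q_{ij}(y),j)\le y_i$.
> 3. Let $\Phi(y)_i=\min_j\,(Q_{ij}(y),j)$. If $\Phi(y)\ne y$, set $y=\Phi(y)$ and go to step 2.
> 4. Assign each job to the machine that admitted it.

Only finitely many quotes are possible. Hence the test in step 2 is the admission test of a bid whose deadline depends only on $i$, $j$ and $y_i$.

Suppose that one coordinate $y_h$ is raised. On each machine, either nothing changes or $h$ is newly admitted. In the second case the quotes up to and including that of $h$ are unchanged, and by substitutability no later quote decreases. So $\Phi$ is monotone. The iterates therefore increase, and they reach the least fixed point within $\sum_i|Y_i|$ rounds.

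At a fixed point, job $i$ is admitted by exactly one machine, the one attaining the minimum in step 3. The admitted sets thus form a profile $\sigma$, and $Q_{ij}(y)$ is the cost of $i$ on $j$ against $\sigma_{-i}$. Hence $\sigma$ is a canonical NE.

Conversely, let $\sigma$ be a canonical NE and put $y_i=(C_i(\sigma),\sigma_i)$. By induction along $\pi_j$, machine $j$ admits exactly its jobs in $\sigma$. So $y$ is a fixed point, and it dominates the least one. ∎

We now turn to the converse.

**Theorem 2.2.** *If a delay rule of finite stretch is not substitutable, then some game on related machines has no NE under it.*

**Proof.** Let $D$ have stretch $\alpha$. In a *restricted game*, every job may use only a given nonempty set of permitted machines. We first show that priority lists can enforce such restrictions.

**Claim 2.3.** *Every restricted game $G$ extends, by adding jobs, to an unrestricted game $G^+$ with the following properties.*

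1. *Every NE of $G^+$ induces an NE of $G$.*
2. *The added jobs can be placed so that, in every profile of $G$, the original jobs have the same costs and best responses in $G^+$ as in $G$.*

**Proof.** Let $K$ be the total size of the original jobs, and let $s=\min_j s_j$, $\Sigma=\sum_j s_j$ and $\kappa=\alpha\Sigma/s$. For every machine $j$, add a set $Z_j$ of $H>\kappa(K+\kappa K+1)$ unit jobs. The new list of $j$ starts with its permitted jobs in their original order, continues with $Z_j$, and ends with all other jobs.

Consider an NE of $G^+$ in which $h_j$ jobs of $Z_j$ are on $j$. Every job of $Z_j$ can secure cost at most $T=\alpha(K+h_j+1)/s$ by using $j$. By (D1), the jobs of cost at most $T$ have total size at most $T\Sigma$. Hence $H\le\kappa(K+h_j+1)$, which gives $h_j>\kappa K$ for every $j$.

Whenever these inequalities hold, an original job pays more than $\kappa K/\Sigma=\alpha K/s$ on a forbidden machine. On a permitted machine it pays at most $\alpha K/s$, and only permitted jobs precede it. This proves the first property. For the second, place all of $Z_j$ on $j$. ∎

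Next we need to pass the decision of one job on to another. A *link* from $(q,c)$ to $(q',c')$, where all four numbers are positive, consists of a queue $B$ and a speed $s$ such that

$$D(Bq)/s=c\qquad\text{and}\qquad D(Bq')/s<c'<D(Bqq')/s .$$

**Claim 2.4.** *Every pair $(q,c)$ is joined to every pair $(q',c')$ by a path of at least three links.*

**Proof.** We use three kinds of steps.

(a) Let $0<\xi<1$ and $0<\varepsilon<\xi q/\alpha$. Then $D(\varepsilon)/D(q)<\xi<D(q\varepsilon)/D(q)$. So $B=\emptyset$ gives a link from $(q,c)$ to $(\varepsilon,\xi c)$.

(b) For any sizes $q,q'$ we have $D(q^rq')\to\infty$ as $r\to\infty$. Choose $r\ge q'/q$ with $D(q^rq')<D(q^{r+1}q')$. Then $B=q^r$ links $(q,c)$ to $(q',\xi c)$ for every $c$ and every $\xi$ in a nonempty open interval that does not depend on $c$. The left endpoint of this interval is $D(q^rq')/D(q^{r+1})<2\alpha$.

(c) If $q'=q$, this endpoint equals $1$. Repeating (b) therefore joins $(q,c)$ to $(q,c')$ for every $c'>c$.

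Now use (a) with $\xi<\min\{1,c'/(2\alpha c)\}$. Then use (b) to reach a pair $(q',c'')$ with $c''<c'$, and finish with (c). ∎

A path $(q_0,c_0),\dots,(q_L,c_L)$ is realized by jobs $z_0,\dots,z_L$ of sizes $q_0,\dots,q_L$ and machines $M_1,\dots,M_L$. Machine $M_h$ has the speed of the $h$-th link. Its permitted jobs, in order, are $(B_h,z_{h-1},z_h)$, where $B_h$ consists of new jobs that form the queue of the link and are permitted only there.

For $h<L$, call $z_h$ *forward* if it is on $M_{h+1}$, where it pays exactly $c_h$. For $h\ge1$, the cost of $z_h$ on $M_h$ exceeds $c_h$ if $z_{h-1}$ is forward, and is less than $c_h$ otherwise.

Since $D$ is not substitutable, there are $S,q,\omega,q'$ and $c$ with

$$D((Sq\cdot\omega)q')<c<D((S\cdot\omega)q').\tag{1}$$

Raise the finite deadlines in $\omega$ slightly and replace the infinite ones by a large number. This changes no admission in (1), and it ensures that no admission test in either run holds with equality.

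Realize a path from $(q',c)$ to $(q,D(Sq))$. Add a machine $M_0$ of speed $1$ whose permitted jobs, in order, are new jobs forming $S$, then $z_L$, then one new job for each bid of $\omega$, and then $z_0$. The jobs of $S$ are permitted only on $M_0$. Each job of $\omega$ also has a private machine, whose speed makes its cost there equal to its deadline. Call $z_L$ forward if it is on $M_0$, where it pays $D(Sq)=c_L$.

In an NE of this restricted game, $z_h$ is forward if and only if $z_{h-1}$ is. So $z_L$ is forward if and only if $z_0$ is. On the other hand, the queue ahead of $z_0$ on $M_0$ is $Sq\cdot\omega$ if $z_L$ is forward, and $S\cdot\omega$ otherwise. By (1), $z_0$ is forward if and only if $z_L$ is not. Thus there is no NE, and Claim 2.3 completes the proof. ∎

### 2.1 Convergence of Best-Response Dynamics

In the four classes of [22], best-response dynamics always converge. Delays of finite stretch cannot extend this to all games.

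**Theorem 2.5.** *For every delay rule of finite stretch, some game on related machines has a cycle of strictly improving best responses.*

**Proof.** Realize a path of $L\ge3$ links from $(1,1)$ to itself, identify $z_0$ with $z_L$, and read indices modulo $L$. Suppose that $z_h$ is the only forward job. Then $z_{h+1}$ gains by moving forward. After that, $z_h$ gains by moving back, because $z_{h-1}$ is not forward. Now $z_{h+1}$ is the only forward job, and the process repeats. The second part of Claim 2.3 removes the restrictions. ∎

## 3 A Stabilizing Rule with Low Stretch

Both of our bounds come from the quadratic

$$f_\alpha(x)=(3x-\alpha)(x+1)-\alpha(\alpha-x)(x-2)=(\alpha+3)x^2-(\alpha^2+3\alpha-3)x+2\alpha^2-\alpha .$$

Its discriminant is $(\alpha^2-\alpha+3)^2-24\alpha^2$. This is negative for $1\le\alpha<\alpha^*$ and zero for $\alpha=\alpha^*=5.3368\ldots$

In this section let $\alpha=\alpha^*$, and let $\eta\approx2.4885$ be the double root of $f_\alpha$. Put

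$$\gamma=\frac{\alpha-\eta}{2}\approx1.424,\qquad \beta=\frac{\eta-\gamma}{\eta-2}\approx2.179 .$$

Then

$$\eta=\frac{2\beta-\gamma}{\beta-1},\qquad 2\gamma+\eta=\alpha,\qquad 3\beta-\gamma+\eta=\alpha\gamma.\tag{2}$$

The first two identities restate the definitions. By the first, the third reads $\beta(1+\eta)=\alpha\gamma$, which is equivalent to $f_\alpha(\eta)=0$.

For $k\in\mathbb Z$, define *checkpoints* $t_r$ and *size limits* $\ell_r$ by

$$t_{2k}=\beta^k,\qquad t_{2k+1}=\gamma\beta^k,\qquad \ell_{2k}=t_{2k+2},\qquad \ell_{2k+1}=t_{2k+2}-t_{2k+1}.$$

We call $[t_r,t_{r+1})$ *frame* $r$. The rule keeps a counter that underestimates the load. Each job is booked in a frame, and the part of the job that overflows this frame is not counted.

> **Algorithm 2: The rule $D^*$**
>
> Set $v=0$. For each size $q$ in the queue, in order:
>
> 1. Book the job in the least frame $r$ with $v<t_{r+1}$ and $q<\ell_r$.
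> 2. Give it the departure value $\alpha t_r$ if $q<t_{r+1}$, and $\alpha t_{r+1}$ otherwise.
> 3. Replace $v$ by $v'=\min\{v+q,\,t_{r+1}\}$.
>
> Return the departure value of the last job.

Step 1 is well defined because $\ell_r\to0$ as $r\to-\infty$, while $t_r,\ell_r\to\infty$ as $r\to\infty$.

**Theorem 3.1.** *$D^*$ is a substitutable delay rule of stretch at most $\alpha^*$. Under it, every game on related or unrelated machines has an NE, and for rational input one can be computed in polynomial time.*

**Proof.** We verify the properties in three claims.

**Claim 3.2.** *$D^*$ satisfies (D2) and has stretch at most $\alpha$.*

**Proof.** We first show that $v+q\ge t_r$ in step 1. This is clear if $v\ge t_r$. Otherwise, minimality of $r$ gives $\ell_{r-1}\le q<\ell_r$. Since $\ell_{2k+1}<\ell_{2k}$, the index $r$ is even, and so $q\ge\ell_{r-1}=t_r-t_{r-1}$. This suffices if $v\ge t_{r-1}$. If $v<t_{r-1}$, minimality also gives $q\ge\ell_{r-2}=t_r$.

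Hence $v'\ge t_r$. Also $v'=t_{r+1}$ when $q\ge t_{r+1}$. In both cases of step 2, the departure value is therefore $\alpha t$ for a checkpoint $t\le v'$. The counter never exceeds the true load, so the stretch is at most $\alpha$. The next job is booked in a frame $r'$ with $t_{r'+1}>v'\ge t$. Thus $t_{r'}\ge t$, which gives (D2). ∎

**Claim 3.3.** *$D^*$ satisfies (D1).*

**Proof.** The counter loses load only when a job booked in some frame $i$ moves it to $t_{i+1}$. This happens at most once for each $i$, and the loss is less than $\ell_i$. So if a job of size $q$ follows the queue $S$ and is booked in frame $r$, then

$$p(Sq)\le t_{r+1}+\sum_{i<r}\ell_i+q.$$

By (2), $\sum_{i<2k}\ell_i=\eta\beta^k$. We distinguish three cases, using (2) in each.

1. If $r=2k$ and $q<t_{r+1}$, then $p(Sq)\le(\gamma+\eta+\gamma)\beta^k=\alpha t_r$.
2. If $r=2k$ and $q\ge t_{r+1}$, then $p(Sq)\le(\gamma+\eta+\beta)\beta^k\le(3\beta-\gamma+\eta)\beta^k=\alpha t_{r+1}$.
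3. If $r=2k+1$, then $p(Sq)\le\big(\beta+(\eta+\beta)+(\beta-\gamma)\big)\beta^k=\alpha t_r$. ∎

**Claim 3.4.** *$D^*$ is substitutable.*

**Proof.** For a fixed size $q$, the booked frame, the departure value and the new counter are all nondecreasing in $v$. Moreover, the departure value depends on $v$ only through the frame.

Offer the same bid to two queues with counters $v\le\tilde v$. If both admit it or both reject it, the counters stay in order. Otherwise the first admits it and the second rejects it. The frame $r$ booked at $v$ is then smaller than the frame booked at $\tilde v$. This forces $\tilde v\ge t_{r+1}\ge v'$, so the counters again stay in order.

The counter of $S$ is at most that of $Sq$, and we have shown that any sequence of bids preserves this order. Hence $S\preceq Sq$. ∎

By Theorem 2.1, Algorithm 1 finds an NE. If the largest size in a queue is $P$, then its value under $D^*$ lies in $[P,\alpha nP]$. This range contains $O(\log 2n)$ numbers of the form $\alpha t_r$. Thus $|Y_i|=O(mn\log 2n)$, and the algorithm stops after $O(mn^2\log 2n)$ rounds. The frame indices used are polynomially bounded in the input length, and all arithmetic takes place in the fixed number field $\mathbb Q(\alpha^*)$. So each round takes polynomial time. ∎

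## 4 Impossibility of Stabilizing with Lower Stretch

**Theorem 4.1.** *Every stabilizing delay rule has stretch at least $\alpha^*$.*

The idea is that every substitutable rule must overlook load, as $D^*$ does. If one more unit job increases the cost of a job of size $q$, then that job can take the place of the unit job without harming anyone behind it. Frequent cost increases thus allow a heavy queue to be treated like a light one, while rare increases cause long waits. We express this tradeoff through three inequalities and then solve them.

**Proof.** Let $D$ be stabilizing, with stretch at most $\alpha<\infty$. By Theorem 2.2, $D$ is substitutable. We use the following properties.

- **(P1)** If $S\preceq S'$, then $D(Sq)\le D(S'q)$ and $Sq\preceq S'q$.
- **(P2)** If $S\preceq S'$ and $D(Sq)<D(S'q)$, then $Sq\preceq S'$.
- **(P3)** If $D(S)<D(S')$, then $S\preceq S'$.

For (P1), take $\omega$ empty, or begin $\omega$ with the bid $(q,\infty)$. For (P2), begin $\omega$ with the bid $(q,D(Sq))$, which $S$ admits and $S'$ rejects. For (P3), use induction on the prefixes of $S$, starting from $\emptyset\preceq S'$. If $Tq$ is a prefix and $T\preceq S'$, then (D2) gives $D(Tq)\le D(S)<D(S')\le D(S'q)$, so $Tq\preceq S'$ by (P2).

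From now on all sizes are positive integers. Let $U_x$ be the queue of $x$ unit jobs, and let $g(x)=D(U_x)$ and $c(x,q)=D(U_xq)$. Both are nondecreasing in $x$. Define

$$w_x=\max\{q:U_{x-1}q\preceq U_x\},\qquad \Lambda(x)=w_1+\dots+w_x,\qquad \lambda(x)=\min\{p(S):U_x\preceq S\}.$$

We have $w_x\ge1$. The maximum exists because $U_{x-1}q\preceq U_x$ implies $q\le g(x+1)$, by (D1) and (P1). Also $\lambda(x)\le x$ and $\lambda(x)\le\lambda(x+1)\le\lambda(x)+1$.

**Claim 4.2.** *The following hold.*

- **(F1)** $\Lambda(x)+q\le c(x,q)\le\alpha(\lambda(x)+q)$.
- **(F2)** *If $q>w_x$, then $c(x-1,q)=c(x,q)$.*
- **(F3)** *If $c(x,q)>g(y)$, then $\lambda(y)\le\lambda(x)+q$.*

**Proof.** Let $S$ attain $\lambda(x)$. By induction and (P1), $(w_1,\dots,w_x)\preceq U_{x-1}w_x\preceq U_x\preceq S$. Appending $q$ and using (D1) and the stretch bound gives (F1). Property (F2) follows from (P2) applied to $U_{x-1}\preceq U_x$. For (F3), properties (P3) and (P1) give $U_y\preceq U_xq\preceq Sq$. ∎

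Let $1=x_0<x_1<\cdots$ be the integers $x$ with $g(x)>g(x-1)$. For $k\ge1$, the unit jobs in positions $x_{k-1},\dots,x_k-1$ form a batch with the common departure value $d_k=g(x_{k-1})=g(x_k-1)$. Put

$$\mu_k=\lambda(x_k),\qquad P_k=\sum_{x_{k-1}<x\le x_k}(w_x-1),\qquad E_k=P_1+\dots+P_k .$$

The sequence $\mu_k$ is nondecreasing, and it tends to infinity by (F1). By (F2) and (D2),

$$c(x_{k-1},q)=c(x_k,q)\ge g(x_k)>d_k\qquad\text{for all }q\ge P_k+2.\tag{3}$$

Let $W_k$ be the least integer $W\ge0$ such that $c(x_{k-1},q)>d_k$ for all $q\ge W+2$.

**Claim 4.3.** *For all $1\le j\le k$,*

- **(A)** $0\le W_k\le P_k$;
- **(B)** $\mu_k-\mu_{j-1}\le\max\{P_j,\dots,P_{k-1},W_k\}+3$;
- **(C)** $\mu_k+W_k+E_{k-1}\le\alpha\mu_{k-1}+\alpha+1$.

**Proof.** Inequality (A) follows from (3).

For (B), let $q=2+\max\{P_j,\dots,P_{k-1},W_k\}$. By (3) and the definition of $W_k$, we have $c(x_{j-1},q)=c(x_{k-1},q)>g(x_k-1)$. Then (F3) gives $\mu_k\le\lambda(x_k-1)+1\le\mu_{j-1}+q+1$.

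For (C), note that $\Lambda(x)\ge x+E_{k-1}$ for $x\ge x_{k-1}$, and that $\mu_k\le x_k$. If $W_k=0$ and $x_k=x_{k-1}+1$, then (C) follows from (F1) at $(x_{k-1},1)$.

Otherwise put $q=W_k+1$. Then $c(x_{k-1},q)\le d_k$. This holds by minimality if $W_k>0$, and because $c(x_{k-1},1)=g(x_{k-1}+1)=d_k$ if $W_k=0$. Let $x\ge x_{k-1}$ be the largest integer with $c(x,q)\le d_k$. If $x\ge x_k-2$, then

$$d_k\ge\Lambda(x)+q\ge x_k-2+E_{k-1}+q .$$

If $x<x_k-2$, then $w_{x+1}\ge q$ by (F2), and

$$d_k=c(x_k-2,1)\ge\Lambda(x_k-2)+1\ge x_k-2+E_{k-1}+q .$$

In both cases $\mu_k+W_k+E_{k-1}-1\le d_k\le c(x_{k-1},1)\le\alpha(\mu_{k-1}+1)$. ∎

Assume now, for a contradiction, that $\alpha<\alpha^*$. Since $\alpha$ is only an upper bound on the stretch, we may assume $\alpha\ge5$. Define

$$\rho=\liminf_{k\to\infty}\frac{E_k}{\mu_k},\qquad \theta=\liminf_{k\to\infty}\frac{E_{k-1}}{\mu_k}.$$

Inequality (C) at index $k+1$ gives

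$$E_k\le(\alpha-1)\mu_k+\alpha+1,\tag{4}$$

so $0\le\theta\le\rho\le\alpha-1$.

In the next two claims, $k$ tends to infinity along a subsequence, and indices $i,j\le k$ are chosen depending on $k$. We write $\hat X=\lim X/\mu_k$. All ratios used are bounded, by (A) and (4). Passing to a further subsequence, we may assume that they converge and that the same case of the argument occurs for every $k$. Additive constants vanish in the limit. For $j\le i\le k$,

$$\hat E_j\ge\rho\hat\mu_j,\qquad \hat E_{j-1}\ge\theta\hat\mu_j,\qquad \hat E_i-\hat E_j\ge\hat\mu_i-\hat\mu_j.\tag{5}$$

The first two inequalities are trivial if $\hat\mu_j=0$. Otherwise $j\to\infty$, and they follow from the definitions of $\rho$ and $\theta$. The third follows from (A) and (B). By (4) and (5),

$$\text{if }\hat P_j\ge1\text{ and }b=\hat\mu_j,\text{ then }\quad \hat E_j\ge\theta b+1\quad\text{and}\quad(\alpha-1-\theta)b\ge1.\tag{6}$$

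**Claim 4.4.** $\rho(\theta+2)\le\alpha\theta$.

**Proof.** Choose the subsequence so that $\hat E_{k-1}=\theta$, and put $u=\hat\mu_{k-1}$. By (C),

$$1+\hat W_k+\theta\le\alpha u.\tag{7}$$

If $\hat W_k\ge1$, the claim follows, because $\rho u\le\theta$ by (5).

Otherwise, (B) for the range $1,\dots,k$ gives an index $j<k$ with $\hat P_j\ge1$. Let $b=\hat\mu_j$, which lies in $(0,1]$ by (6). By (B) for the range $j+1,\dots,k$, one of two cases holds. We show that both are impossible.

1. *$\hat E_{k-1}-\hat E_j\ge1-b$.* By (6), $\theta\ge\theta b+2-b$, that is, $(\theta-1)(1-b)\ge1$. Together with $(\alpha-1-\theta)b\ge1$, this gives $\alpha-2\ge\frac1{1-b}+\frac1b\ge4$, a contradiction.

2. *$\hat W_k\ge1-b$.* By (5), (6), (7) and $\alpha<5.4$,
$$\theta\ge\theta b+1+u-b,\qquad 5.4\,u\ge2-b+\theta,\qquad(4.4-\theta)b\ge1.$$
Eliminating $u$ gives $4.4\theta-7.4\ge(5.4\theta-6.4)b$. Since $b\le1$ and $\theta\ge0$, this forces $5.4\theta-6.4\ge0$. Multiplying by $4.4-\theta>0$ then gives $(4.4\theta-7.4)(4.4-\theta)\ge5.4\theta-6.4$, or
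$$4.4\,\theta^2-21.36\,\theta+26.16\le0.$$
The discriminant is $456.2496-460.416<0$, a contradiction. ∎

**Claim 4.5.** *There is $b\in(0,1]$ with $(\alpha-1-\theta)b\ge1$ such that*

$$\rho\ge2+(\theta-1)b,\tag{8}$$

$$(1-1/\alpha)(\rho+1)\ge3+(\theta-2)b.\tag{9}$$

**Proof.** Choose the subsequence so that $\hat E_k=\rho$. By (A) and (B), there is $j\le k$ with $\hat P_j\ge1$. Let $b=\hat\mu_j$. Then (6) gives the first assertion. By (5) and (6), $\rho\ge(\theta b+1)+(1-b)$, which is (8).

Let $R=3+(\theta-2)b$. Since $\rho\le\alpha-1$, the left side of (9) is at least $\rho$. So (9) holds whenever $\rho\ge R$. By (8), this covers $b=1$.

Let $b<1$. By (A) and (B), there is $i$ with $j<i\le k$ and $\hat P_i\ge1-b$. Put $u=\hat\mu_{i-1}$ and $v=\hat\mu_i\le1$. By (5),

$$\rho\ge\hat E_{i-1}+(1-b)+(1-v).$$

Apply (B) to the range $j+1,\dots,i$. If $\hat E_{i-1}-\hat E_j\ge v-b$, then $\rho\ge R$ by (6), and we are done. Otherwise $\hat W_i\ge v-b$. By (5) and (6), $\hat E_{i-1}\ge\theta b+1+u-b$. Substituting this into the last display, and into (C) at index $i$, gives

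$$\rho\ge R+u-v,\qquad(\alpha-1)u\ge2v+R-2.$$

Hence $(\alpha-1)\rho\ge\alpha R-(\alpha-3)v-2\ge\alpha R-(\alpha-1)$, which is (9). ∎

We conclude by distinguishing three cases for $\theta$.

1. *$\theta<1$.* By (8), $\rho\ge1+\theta$. Claim 4.4 gives $(\theta+1)(\theta+2)\le\alpha\theta$. So $\theta>0$ and $\alpha\ge3+\theta+2/\theta\ge3+2\sqrt2>\alpha^*$.

2. *$1\le\theta\le2$.* Multiply (8) by $2-\theta$ and (9) by $\theta-1$, and add. This eliminates $b$ and yields
$$\alpha(\rho-2)\ge(\theta-1)(\rho+1).$$
Claim 4.4 can be written as $(\theta-1)(\alpha-\rho)\ge3\rho-\alpha$. Multiplying the display by $\alpha-\rho>0$ therefore gives $f_\alpha(\rho)\le0$. But $f_\alpha$ is positive everywhere, since its discriminant is negative.

3. *$\theta>2$.* Claims 4.4 and 4.5 remain true when $\alpha$ is increased to $5.34$. Substituting $\rho\le5.34\,\theta/(\theta+2)$ and $b\ge1/(4.34-\theta)>0$ into (9) gives
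$$\frac{8.68}{\theta+2}+\frac{2.34}{4.34-\theta}\le2.34+\frac{4.34}{5.34}<3.153.$$
By the Cauchy–Schwarz inequality, the left side is at least $(\sqrt{8.68}+\sqrt{2.34})^2/6.34>20.02/6.34>3.157$.

Each case is contradictory, so $\alpha\ge\alpha^*$. ∎

Claims 4.2 and 4.3 hold for every finite stretch. They show that two features of $D^*$ are unavoidable: its dependence on individual job sizes, and its large batches.

**Theorem 4.6.** *Let $D$ be a stabilizing delay rule of finite stretch. Then $D(S)$ is not a function of $p(S)$ alone, and $D$ returns arbitrarily many unit jobs simultaneously. In particular, $D$ cannot be implemented by inserting idle time and returning each job as it finishes.*

**Proof.** Suppose that $D(S)$ depends only on $p(S)$. For $x=x_k-1$ and $1\le q\le x$,

$$c(x-q,q)=g(x)<g(x+1)=c(x-q+1,q).$$

By (F2), $w_{x-q+1}\ge q$. So $\Lambda(x)\ge x(x+1)/2$, which contradicts (F1) for large $k$.

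Suppose next that $x_k-x_{k-1}\le h$ for all $k$. Then also $\mu_k-\mu_{k-1}\le h$. For an integer $t\ge1$, cut $1,\dots,k$ greedily into blocks over which $\mu$ grows by at least $t+3$. There are at least $\lfloor(\mu_k-\mu_0)/(t+3+h)\rfloor$ complete blocks. By (A) and (B), each contains an index $i$ with $P_i\ge t$. Summing over $t$ gives $E_k=\Omega(\mu_k\log\mu_k)$, which contradicts (4). ∎

## 5 Conclusion and Open Problems

Delays can guarantee an exact equilibrium for arbitrary priority lists. Among delay rules of finite stretch, the ones that do so are exactly the substitutable rules, and the best of them has stretch $\alpha^*\approx5.337$. Several questions remain open.

- Our lower bound is for one rule, stated in units of work, that ignores the jobs further down the list. Can a smaller stretch be achieved by rules that depend on the machine's speed, for example through a common clock, or that see all the jobs on the machine?
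- Stretch compares delayed and undelayed costs in the same profile, so it does not by itself bound the price of anarchy. What is the best tradeoff between the two?
- Best-response dynamics can cycle under $D^*$. Does some sequence of improving moves lead from every profile to an NE?

## References

[1] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. A unified approach to congestion games and two-sided markets. *WINE*, 2007.

[2] H. Adachi. On a characterization of stable matchings. *Economics Letters* 68, 2000.

[3] Y. Azar, K. Jain, and V. S. Mirrokni. (Almost) optimal coordination mechanisms for unrelated machine scheduling. *SODA*, 2008.

[4] I. Borenstein and T. Tamir. Coordination mechanisms with time-dependent processing times. arXiv:2604.25301, 2026.

[5] I. Caragiannis. Efficient coordination mechanisms for unrelated machine scheduling. *Algorithmica* 66, 2013.

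[6] H.-L. Chen, T. Roughgarden, and G. Valiant. Designing network protocols for good equilibria. *SIAM Journal on Computing* 39, 2010.

[7] G. Christodoulou, E. Koutsoupias, and A. Nanavati. Coordination mechanisms. *ICALP*, 2004.

[8] R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni, and N. Olver. Decentralized utilitarian mechanisms for scheduling games. *Games and Economic Behavior* 92, 2015.

[9] Á. Cseh and B. C. Dean. Improved algorithmic results for unsplittable stable allocation problems. arXiv:1411.6818, 2014.

[10] B. C. Dean, M. X. Goemans, and N. Immorlica. The unsplittable stable marriage problem. *IFIP TCS*, 2006.

[11] T. Fleiner. A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research* 28, 2003.

[12] R. Gopalakrishnan, J. R. Marden, and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research* 39, 2014.

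[13] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Mathematics of Operations Research* 22, 1997.

[14] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research* 37, 2012.

[15] J. W. Hatfield and F. Kojima. Matching with contracts: comment. *American Economic Review* 98, 2008.

[16] J. W. Hatfield and P. R. Milgrom. Matching with contracts. *American Economic Review* 95, 2005.

[17] N. Immorlica, L. Li, V. S. Mirrokni, and A. S. Schulz. Coordination mechanisms for selfish scheduling. *Theoretical Computer Science* 410, 2009.

[18] Y. Kawase and A. Iwasaki. Near-feasible stable matchings with budget constraints. *IJCAI*, 2017.

[19] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1982.

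[20] G. Lavie and T. Tamir. Coordination mechanisms with rank-based utilities. arXiv:2502.03113, 2025.

[21] T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. *American Economic Review* 108, 2018.

[22] V. Ravindran Vijayalakshmi, M. Schröder, and T. Tamir. Scheduling games with machine-dependent priority lists. arXiv:1909.10199. Preliminary version in *WINE*, 2019.
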